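# The Exact Bicriteria Frontier for Mean-Variance Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Even-Dar, Kearns and Wortman showed that an online algorithm can compete with the best expert's balance of mean and variance if the two are scored with different coefficients. We determine exactly how different the coefficients must be. For adversarial rewards in $[-M,M]$ and any $K\ge2$ experts, we characterize the positive pairs $(\alpha,\beta)$ for which the algorithm's mean minus $\alpha$ times variance can asymptotically match the best expert's mean minus $\beta$ times variance. Some $\beta$ works if and only if $\alpha<1/(2M)$. As $\alpha M\to0$, the least such $\beta$ is $\alpha+(2+o(1))M^2\alpha^3$. In contrast, the Prod algorithm used in the earlier bound needs $\beta\ge\alpha+4M\alpha^2$ for every fixed learning rate. In the interior of the achievable region, the minimax regret after $T$ steps is $\Theta(\ln K/T)$.

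## 1 Introduction

An investor in the tradition of Markowitz [12] scores a sequence of returns by subtracting a risk penalty from their mean. Even-Dar, Kearns and Wortman [6] asked whether worst-case online learning can compete under such a score. They proved that regret cannot vanish when the penalty is the standard deviation. They then gave a *bicriteria* guarantee for the variance. If $A$ is the algorithm $\mathbf{prod}(\eta)$ of [5] with $\eta=1/(LM)$ and $L\ge2$, their bound compares it with any expert $k$ as follows:

$$\frac{L\bar R(k)}{L+1}-\frac{\eta(3L+2)}{6L}Var(k)-\frac{\ln K}{\eta T}\le\frac{L\bar R(A)}{L-1}-\frac{\eta(3L-2)}{6L}Var(A).\tag{1}$$

Here $\bar R$ is the average reward.¹ Both coefficients differ between the two sides. This paper asks how much of the difference is necessary.

If all experts receive the same constant reward, which may have either sign, then so does the algorithm. A guarantee valid for all signed rewards must therefore have equal reward coefficients, and can be written as

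$$\bar R(k)-\beta\,Var(k)-o(1)\le\bar R(A)-\alpha\,Var(A).$$

We find all positive pairs $(\alpha,\beta)$ for which some algorithm has this guarantee. The answer is an explicit criterion, the same for every $K\ge2$. For rewards in $[-M,M]$ it gives the following least values of $\beta$.

| Risk aversion | Best algorithm | $\mathbf{prod}(\eta)$, best fixed $\eta$ |
|---|---|---|
| $\alpha M\to0$ | $\alpha+(2+o(1))M^2\alpha^3$ | $\alpha+(4+o(1))M\alpha^2$ |
| $5/6\le2\alpha M<1$ | $1/(8M(1-2\alpha M))$ | none |
| $2\alpha M\ge1$ | none | none |

For example, with $M=0.1$ and $\alpha=0.5$, Prod needs $\beta=0.625$, while the optimum lies between $0.502$ and $0.506$. Our results also show that for a different algorithm, both reward coefficients in (1) can be replaced by $1$, with the same variance coefficients and an $O(\ln K/T)$ additive term.

In finance, average returns are much smaller than individual returns. We therefore treat the more general problem of competing with the experts whose *average* reward lies in $[-m,m]$. For $2\alpha m<1$, the value $\beta=\alpha/(1-4\alpha^2m^2)$ suffices however large $M$ is, and it is optimal for large $M$.

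The main difficulty is that the algorithm does not know the center around which variance will eventually be measured. An adversary can choose this center at the end by appending a long constant stretch. Vanishing regret thus requires competing for all centers at once, which is a convex requirement. Helly's theorem reduces it to two experts and two centers, and that case is a problem in plane geometry. The matching algorithm learns a center for each expert.

Second-order regret bounds [5, 7, 8] use variances to control regret in the mean. The trade-off in [9] concerns squared differences between the learner's and an expert's predictions. The mean-variance results of [13, 15] assume stochastic rewards. Mannor, Perchet and Stoltz [11] construct achievable relaxations of general unachievable targets. We know of no earlier determination of the best coefficients in the bound of [6].

Several of our tools are standard. Two-phase reward sequences appear in [6, 11], and writing mean-variance as an optimum over centers is the optimized certainty equivalent representation [1]. Our algorithm combines Blackwell's method [2] in its potential form [4], the linearization used in [10], and the cancellation of second-order terms by curvature, as in [9].

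¹ The additive term is the one given by Lemmas 9 and 10 of [6]. In this form the inequality needs a sign restriction, since it fails for large $T$ when every reward is $-M$. We do not study unequal reward coefficients under such restrictions.

## 2 Preliminaries

There are $K\ge2$ experts. At step $t$ an algorithm $A$ chooses a probability vector $w_t$, observes $x_t\in[-M,M]^K$, and earns $x^A_t=w_t\cdot x_t$. For an expert or an algorithm, $\bar R$ and $Var$ are the empirical mean and variance of its first $T$ rewards, and $MV_\alpha=\bar R-\alpha\,Var$.

Fix $0<m\le M$. For $\alpha,\beta>0$ the *minimax regret* is

$$\mathcal R_T(\alpha,\beta)=\inf_A\ \sup_{\boldsymbol x,\,k\,:\,|\bar R(k)|\le m}E\big[MV_\beta(k)-MV_\alpha(A)\big].$$

The algorithm may be randomized and may know $T$. The setting of [6] is $m=M$. We call $(\alpha,\beta)$ *achievable* if $\mathcal R_T\to0$. Decreasing $\alpha$ or increasing $\beta$ preserves achievability.

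For a *center* $c$, let $u_\alpha(x,c)=x-\alpha(x-c)^2$. Every scalar reward sequence satisfies

$$\frac1T\sum_{t=1}^Tu_\alpha(x_t,c)=MV_\alpha-\alpha(\bar R-c)^2.\tag{2}$$

When $\beta\ge\alpha$ we write $\kappa=\beta/\alpha-1$ and $b=1/(2\beta)$. For $z\in[-M,M]$ and $\tau\ge0$, define $S=\sqrt{M^2+\tau^2(M^2-z^2)}$ and

$$\rho(c)=\sqrt{\kappa(1+\kappa)b^2+\kappa\tau^2(c-z)^2+(1+\kappa)(c+b-S)_+^2},\tag{3}$$

where $(y)_+=\max\{y,0\}$.

**Definition 1.** *The set $\mathcal F$ consists of the pairs $0<\alpha\le\beta$ such that*

$$\rho(c_1)+\rho(c_2)\ge|c_1-c_2|\quad\text{for all }z\in[-M,M],\ \tau\ge0,\ c_1,c_2\in[-m,m].\tag{$\star$}$$

*Its boundary in the open positive quadrant is the* frontier.

The set $\mathcal F$ is closed in the quadrant. Its members have $\kappa>0$, because for $\kappa=0$, $z=0$ and large $\tau$, the function $\rho$ vanishes on $[-m,m]$. Also, $\rho(c_1)+\rho(c_2)\ge\sqrt\kappa\,\tau|c_1-c_2|$, so

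$$\text{every violation of }(\star)\text{ has }\kappa\tau^2<1.\tag{4}$$

We use the minimax theorem [14] and Helly's theorem on the line: finitely many intervals that meet pairwise have a common point.

## 3 A Bicriteria Lower Bound

We first show that every pair outside $\mathcal F$ forces constant regret.

**Theorem 1.** *If $\alpha,\beta>0$ and $(\alpha,\beta)\notin\mathcal F$, then $\liminf_T\mathcal R_T(\alpha,\beta)>0$.*

The construction uses two experts, each a fixed mixture of a riskless asset and a stock paying $\pm M$. No portfolio of the two will be adequate for both of two possible centers. We locate these experts in the plane of means and standard deviations. Assume $\beta\ge\alpha$ until the proof of the theorem.

Let $D$ be the disc $\mu^2+\sigma^2\le M^2$, and let $D^+$ be its half with $\sigma\ge0$. The mean and standard deviation of any reward distribution form a point of $D^+$. For $P=(\mu,\sigma)$ put

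$$U_\alpha(P,c)=\mu-\alpha\big((\mu-c)^2+\sigma^2\big),\qquad\Gamma_c(P',P)=U_\beta(P',c)-U_\alpha(P,c).$$

Thus $U_\alpha$ is the expectation of $u_\alpha$. The function $\Gamma_c(P',P)$ is convex in $P$, and $\Gamma_c(P,P)\le0$.

**Definition 2.** *Fix $c_1,c_2\in[-m,m]$ and $\gamma\ge0$. Points $P_1,P_2\in D$ form a* $\gamma$-hard pair *if $\max_i\Gamma_{c_i}(P_i,P)>\gamma$ for every $P$ on the segment between them.*

Consider a line $\ell=\{\sigma=h+\tau\mu\}$ that meets $D$. Set $N=1+\tau^2$, $S_\ell=\sqrt{NM^2-h^2}$, and

$$\rho_\ell(c)^2=\kappa(1+\kappa)b^2+\kappa(h+\tau c)^2+(1+\kappa)(c+b-S_\ell)_+^2.$$

Call $\ell$ *anchored* if it contains a point $(z,0)$ with $|z|\le M$. Then $h=-\tau z$, so the functions $\rho_\ell$ of anchored lines are exactly the functions (3). The next lemma relates hardness to the inequality

$$\sum_{i=1}^2\sqrt{\rho_\ell(c_i)^2+N\gamma/\alpha}<|c_1-c_2|.\tag{5}$$

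**Lemma 1.** *(a) If $\ell$ contains a $\gamma$-hard pair, then (5) holds. (b) If $\ell$ is anchored and (5) holds, then $\ell$ contains a $\gamma$-hard pair. (c) If (5) holds for a line that is not anchored, it holds for the axis $\sigma=0$.*

**Proof:** Parametrize $\ell$ by $s=\mu+\tau\sigma$. On $\ell$ we have

$$N\mu=s-\tau h,\qquad N\big((\mu-c)^2+\sigma^2\big)=(s-c)^2+(h+\tau c)^2.$$

Taking $c=0$ shows that $\ell\cap D$ is given by $|s|\le S_\ell$. For points $P,P'$ with parameters $s,s'$, completing squares gives

$$\frac N\alpha\Gamma_c(P',P)=\Big(s-c-\frac1{2\alpha}\Big)^2-\kappa(1+\kappa)b^2-\kappa(h+\tau c)^2-(1+\kappa)(s'-c-b)^2.$$

Let $P_1,P_2\in\ell\cap D$ and $I_i=\{P\in\ell:\Gamma_{c_i}(P_i,P)\le\gamma\}$. In the parameter $s$, the set $I_i$ is a closed interval centered at $c_i+1/(2\alpha)$, and it contains $P_i$. Its radius is at least the $i$th square root in (5), with equality if $P_i$ has parameter $\min\{c_i+b,S_\ell\}$.

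By Helly's theorem, applied to $I_1$, $I_2$ and the segment $P_1P_2$, the pair is hard exactly when $I_1\cap I_2=\emptyset$. This proves (a). On an anchored line $S_\ell\ge M$, so the points with parameters $\min\{c_i+b,S_\ell\}$ belong to $D$. This proves (b).

If $\ell$ is not anchored, then $|h|>|\tau|M$ and so $S_\ell<M$. The axis has $h=\tau=0$, $N=1$ and $S_\ell=M$. Passing to the axis therefore increases no term of (5), which proves (c). □

A hard pair in $D^+$ has two distinct means, since otherwise its lower point would violate Definition 2. It therefore spans a nonvertical line, and parts (a) and (c) give the following fact for later use.

**Corollary 1.** *If $(\alpha,\beta)\in\mathcal F$, then $D^+$ contains no $0$-hard pair for any $c_1,c_2\in[-m,m]$.*

In the other direction, we must turn a hard pair into bounded rewards.

**Lemma 2.** *Suppose (5) holds for an anchored line. Then there are jointly distributed $X^1,X^2\in[-M,M]$ and probabilities $p_1,p_2$ such that every fixed convex combination $Y$ of $X^1,X^2$ satisfies*

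$$\sum_{i=1}^2p_i\,E\big[u_\beta(X^i,c_i)-u_\alpha(Y,c_i)\big]\ge\gamma.$$

**Proof:** Take the hard pair from Lemma 1(b) and replace each $\sigma_i$ by $|\sigma_i|$. This preserves $U_\beta(P_i,c_i)$. It cannot decrease $|\sigma|$ at any convex combination of the pair, so the new pair is also hard. If its line is not anchored, parts (a), (c) and (b) of Lemma 1 give a hard pair on the axis. In either case we obtain a $\gamma$-hard pair $P_1,P_2\in D^+$ on an anchored line.

This line meets $D^+$ in a segment from some $(z,0)$ to a point $(\mu_0,\sigma_0)$ on the boundary circle. Let $Z\in\{-M,M\}$ have mean $\mu_0$, and hence standard deviation $\sigma_0$. For $\lambda\in[0,1]$, the variable $(1-\lambda)z+\lambda Z$ has mean and standard deviation $(1-\lambda)(z,0)+\lambda(\mu_0,\sigma_0)$.

Choose $X^i$ of this form to represent $P_i$. Their convex combinations represent exactly the segment $P_1P_2$. The minimax theorem, applied to $\sum_ip_i\Gamma_{c_i}(P_i,P)$, supplies $p$. □

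**Lemma 3.** *If (5) holds for an anchored line with $\gamma>0$, then*

$$\liminf_T\mathcal R_T\ge\frac{\gamma\varepsilon_0}2,\qquad\text{where }\varepsilon_0=\min\Big\{\frac mM,\frac\gamma{24\beta M^2}\Big\}.$$

**Proof:** Let $n=\lfloor\varepsilon_0T\rfloor$ and $\varepsilon=n/T$. In each of the first $n$ steps, experts 1 and 2 receive an independent copy of $(X^1,X^2)$. Any further experts duplicate expert 2. Independently draw $i$ from $p$. In all remaining steps, every expert receives $c=(1-\varepsilon M/m)c_i$.

Then $|\bar R(i)|\le\varepsilon M+|c|\le m$, so expert $i$ is an admissible comparator. Moreover, $|c-c_i|\le\varepsilon M$ and $|\bar R(A)-c|\le2\varepsilon M$. The last $T-n$ steps contribute equally to the two sums of the form (2), so

$$MV_\beta(i)-MV_\alpha(A)\ge\frac1T\sum_{t\le n}\big[u_\beta(x^i_t,c)-u_\alpha(x^A_t,c)\big]-4\alpha M^2\varepsilon^2.$$

Each summand is $8\beta M$-Lipschitz in $c$. Replacing $c$ by $c_i$ therefore costs at most $8\beta M^2\varepsilon^2$ in total. For $t\le n$, the weights $w_t$, the rewards $x_t$ and the index $i$ are independent. By Lemma 2, the expected regret is at least

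$$\varepsilon\gamma-12\beta M^2\varepsilon^2\ge\varepsilon\gamma/2.$$

Some fixed sequence and comparator attain at least this expectation. □

**Proof:** [Theorem 1] If $\beta<\alpha$, let all experts alternate together between $M$ and $-M$. The regret tends to $(\alpha-\beta)M^2$. If $\beta\ge\alpha$, a violation of $(\star)$ gives (5) on an anchored line for some small $\gamma>0$, and Lemma 3 applies. □

## 4 A Matching Upper Bound

We now show that $\mathcal F$ is exactly the achievable set, and bound the regret on both sides of the frontier.

**Theorem 2.** *Let $(\alpha,\beta)\in\mathcal F$ and $T\ge\log_2K$. The following hold with constants depending only on $\alpha,\beta,m,M$, and the upper bounds are attained by deterministic algorithms.*

*(a) $\mathcal R_T(\alpha,\beta)=O\big((\ln K/T)^{2/3}\big)$. In particular, $(\alpha,\beta)$ is achievable.*

*(b) If $(\alpha,\beta)$ is in the interior of $\mathcal F$, then $\mathcal R_T(\alpha,\beta)=\Theta(\ln K/T)$.*

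*(c) If $(\alpha,\beta)$ is on the frontier and $0<\nu\le1$, then the lower and upper limits of $\mathcal R_T\big((1+\nu)\alpha,(1+\nu)\beta\big)$ as $T\to\infty$ are both $\Theta(\nu^2)$.*

We leave open whether the exponent in (a) is optimal on the frontier itself. The proof starts with a single step in which every expert has its own center.

**Lemma 4.** *Let $(\alpha,\beta)\in\mathcal F$. For every probability vector $\pi$ and centers $a^1,\dots,a^K\in[-m,m]$, there is a probability vector $w$ such that*

$$\sum_k\pi^k\big[u_\beta(x^k,a^k)-u_\alpha(w\cdot x,a^k)\big]\le0\quad\text{for all }x\in[-M,M]^K.\tag{6}$$

**Proof:** The left side is convex in $w$. By the minimax theorem, it suffices to find for each random reward vector $X$ a point $w$ common to the sets

$$C_k=\big\{w:E\big[u_\beta(X^k,a^k)-u_\alpha(w\cdot X,a^k)\big]\le0\big\}.$$

Each $C_k$ is convex, so its image $J_k$ under $w\mapsto E[w\cdot X]$ is an interval.

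Let $P_k\in D^+$ represent $X^k$. For any $j,k$, Corollary 1 gives a point $P$ on the segment $P_jP_k$ with $\Gamma_{a^j}(P_j,P)\le0$ and $\Gamma_{a^k}(P_k,P)\le0$. The corresponding mixture of $X^j$ and $X^k$ has the same mean as $P$ and no larger standard deviation. It therefore lies in $C_j\cap C_k$, and so $J_j$ meets $J_k$.

By Helly's theorem, some mean $\mu$ belongs to every $J_k$. A portfolio of least variance among those with mean $\mu$ then belongs to every $C_k$. □

The algorithm has parameters $\alpha\le\beta$ and $\eta>0$. It keeps a weight, initially $1$, for each of the $2K$ pairs $(k,c)$ with $c\in\{-m,m\}$. Let $q_t$ be the normalized weights. Step $t$ proceeds as follows.

1. Compute $\pi^k_t=\sum_cq_t(k,c)$ and $a^k_t=\sum_cc\,q_t(k,c)/\pi^k_t$.
2. Play a portfolio $w_t$, determined by $(\pi_t,a_t)$ through a rule specified below.
3. Multiply the weight of $(k,c)$ by $\exp(\eta r_t(k,c))$, where
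$$r_t(k,c)=u_\beta(x^k_t,c)-u_\alpha(x^A_t,c)+(\beta-\alpha)(c-a^k_t)^2.$$

The last term makes $r_t(k,\cdot)$ affine, which is why two centers per expert suffice. In particular,

$$Q_t:=-E_{q_t}[r_t]=\sum_k\pi^k_t\big[u_\alpha(x^A_t,a^k_t)-u_\beta(x^k_t,a^k_t)\big].$$

**Lemma 5.** *Suppose that at every step $\eta|r_t(k,\pm m)|\le1$ for all $k$, and $\eta E_{q_t}[r_t^2]\le Q_t$. Then for all $T$, all $\omega\ge1$, and every expert with $|\bar R(k)|\le m$,*

$$MV_{\omega\beta}(k)-MV_{\omega\alpha}(A)\le\frac{\omega\ln(2K)}{\eta T}+\frac{(\omega-1)^2}{4\omega\alpha}.$$

**Proof:** Since $e^y\le1+y+y^2$ for $|y|\le1$, the total weight never increases. Thus $\sum_tr_t(k,c)\le\ln(2K)/\eta$ for $c=\pm m$. The sum is affine in $c$, so the bound holds on all of $[-m,m]$.

Take $c=\bar R(k)$, drop the nonnegative last term of $r_t$, and write $\Delta=\bar R(k)-\bar R(A)$. By (2),

$$\Delta+\alpha\Delta^2+\alpha Var(A)-\beta Var(k)\le\frac{\ln(2K)}{\eta T}.$$

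The quantity to be bounded is $\Delta+\omega(\alpha Var(A)-\beta Var(k))$. It is at most $\omega\ln(2K)/(\eta T)-(\omega-1)\Delta-\omega\alpha\Delta^2$, and maximizing over $\Delta$ gives the claim. □

**Lemma 6.** *Suppose $(\alpha+\delta,\beta-\delta)\in\mathcal F$ with $\delta>0$, and let $w_t$ satisfy (6) for this pair and for $(\pi_t,a_t)$. Then the hypotheses of Lemma 5 hold with $\eta=\delta/(2\Lambda^2)$, where $\Lambda=1+4\beta M$.*

**Proof:** Suppress the indices, and put $y=x^A_t$, $\xi=x-a$ and $\zeta=y-a$. By (6), $Q\ge\delta E_\pi[\xi^2+\zeta^2]$. Expanding $r$ gives

$$r=\xi\big(1-\beta(x+a-2c)\big)-\zeta\big(1-\alpha(y+a-2c)\big).$$

Hence $|r|\le\Lambda(|\xi|+|\zeta|)$, and so $\eta E_q[r^2]\le2\eta\Lambda^2E_\pi[\xi^2+\zeta^2]\le Q$. Finally, $\eta|r|\le2M\delta/\Lambda<1$ because $\delta<\beta$. □

To reach the frontier, we show that shrinking both coefficients creates a proportional margin.

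**Lemma 7.** *For each $(\alpha,\beta)\in\mathcal F$ there is $\lambda>0$ such that*

$$\Big(\frac\alpha{1+\nu}+\lambda\nu,\ \frac\beta{1+\nu}-\lambda\nu\Big)\in\mathcal F\quad\text{for all }0<\nu\le1.$$

**Proof:** Use primes for the new pair. For small $\lambda$ we have $b'\ge(1+\nu)b$ and $(1-C\lambda\nu)\kappa\le\kappa'\le\kappa$, where $C$ depends only on $\alpha,\beta$. Comparing terms in (3),

$$\rho'(c)^2\ge\Big(\frac{\kappa'}\kappa\Big)^2\big(\rho(c)^2+2\nu\kappa b^2\big)\ge(1-C\lambda\nu)^2\Big(1+\frac{\nu\kappa b^2}{2m^2}\Big)\min\{\rho(c),2m\}^2.$$

For small enough $\lambda$, the product of the first two factors on the right is at least $1$ for all $\nu\le1$. Then $\rho'\ge\min\{\rho,2m\}$, which preserves $(\star)$ because $|c_1-c_2|\le2m$. □

**Proof:** [Theorem 2] *(a)* Run the algorithm with coefficients $(\alpha,\beta)/(1+\nu)$ and the margin $\delta=\lambda\nu$ of Lemma 7. Lemmas 5 and 6 with $\omega=1+\nu$ give regret $O(\ln K/(\nu T)+\nu^2)$. Choose $\nu=(\ln K/T)^{1/3}$.

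*(b)* The upper bound follows from Lemmas 5 and 6 with fixed $\delta$ and $\omega=1$.

For the lower bound, let $n=\lfloor\log_2K\rfloor$ and $h=\min\{m,b\}$. Label the experts by vectors in $\{\pm1\}^n$, using every vector. At step $t\le n$, each expert receives $h$ times its $t$th coordinate times a fresh common random sign. Later rewards are zero. The algorithm's expected mean is zero. One expert earns $h$ in each of the first $n$ steps, and its score is at least $(h-\beta h^2)n/T\ge hn/(2T)$.

*(c)* For the upper bound, use coefficients $(\alpha,\beta)/(1+\nu')$ and $\omega=(1+\nu)(1+\nu')$. Letting $T\to\infty$ and then $\nu'\to0$ gives $\nu^2/(4(1+\nu)\alpha)$.

For the lower bound, note that $(1+\nu/2)(\alpha,\beta)\notin\mathcal F$. Otherwise Lemma 7 and the monotonicity of achievability would put $(\alpha,\beta)$ in the interior. Take a violation of $(\star)$ for that pair. By (4), its line has $N<(1+\kappa)/\kappa$.

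Moving on to $(1+\nu)(\alpha,\beta)$ preserves $\kappa$ and lowers the parameter $b$ from $b_1=b/(1+\nu/2)$ to $b_2=b/(1+\nu)$. Each $\rho(c_i)^2$ drops by at least $\kappa(1+\kappa)(b_1^2-b_2^2)$. So (5) holds for the latter pair with $\gamma=\alpha\kappa^2(b_1^2-b_2^2)=\Theta(\nu)$, and Lemma 3 gives regret $\Omega(\nu^2)$. □

## 5 The Shape of the Frontier

In this section we evaluate the criterion. Let $\beta^*(\alpha)$ be the least $\beta$ for which $(\alpha,\beta)$ is achievable, or $\infty$ if there is none.

**Theorem 3.** *(a) $\beta^*(\alpha)$ is finite if and only if $2\alpha m<1$. In that case*

$$\beta^*(\alpha)\le\frac\alpha{1-4\alpha^2m^2},$$

*with equality if $M\ge m+1/(2\alpha)$.*

*(b) As $\alpha M\to0$, uniformly over $0<m\le M$,*

$$\beta^*(\alpha)=\alpha+\frac{4m^2M^2}{m^2+M^2}\,\alpha^3\big(1+O(\alpha M)\big).$$

*(c) If $m=M$ and $5/6\le2\alpha M<1$, then $\beta^*(\alpha)=1/\big(8M(1-2\alpha M)\big)$.*

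The variance coefficients in (1) satisfy $\alpha/\beta+4\alpha^2M^2\le1-\frac4{3L+2}+\frac1{L^2}<1$. By (a), they lie in the interior of $\mathcal F$ for $m=M$. This gives the strengthening of (1) stated in the introduction.

**Proof:** *(a)* We always have

$$\rho(c)^2\ge\kappa(1+\kappa)b^2=\frac1{4\alpha}\Big(\frac1\alpha-\frac1\beta\Big).$$

Thus $(\star)$ holds if $1/\alpha-1/\beta\ge4\alpha m^2$, which is the stated bound. If $M\ge m+1/(2\alpha)$, then $M\ge m+b$, and the displayed inequality is an equality for $\tau=0$. The centers $\pm m$ then show that the condition is necessary.

For any $M\ge m$, taking $\tau=0$ gives $\rho(m)\le(1+\kappa)b=1/(2\alpha)$ and $\rho(-m)<1/(2\alpha)$. So $(\star)$ requires $1/\alpha>2m$.

*(b)* Let $H=m^2M^2/(m^2+M^2)$. By (a) we need only consider $\kappa=O(\alpha^2M^2)$. Then $b=(1+O(\alpha^2M^2))/(2\alpha)$, and $b>4M$ for small $\alpha M$.

Take $z=0$ and choose $\tau$ so that $S=b+m$. Then $\tau\le(b+m)/M$, and

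$$\rho(\pm m)^2\le\kappa(1+\kappa)(b+m)^2(1+m^2/M^2).$$

Hence $(\star)$ requires $\kappa(1+\kappa)(b+m)^2\ge H$.

Conversely, take a violation of $(\star)$ and let $d=|c_1-c_2|\le2m$. We have $c_1+b-S\le\rho(c_1)<2m$ and $S\le M(1+\tau)$, so $\tau>(b-4M)/M$. The triangle inequality for the vectors $(b,\tau(c_1-z))$ and $(b,\tau(z-c_2))$ gives

$$d^2>\big(\rho(c_1)+\rho(c_2)\big)^2\ge\kappa(4b^2+\tau^2d^2)\ge\kappa(b-4M)^2(4+d^2/M^2).$$

Since $d^2/(4+d^2/M^2)\le H$, there is no violation when $\kappa(b-4M)^2\ge H$. The necessary and sufficient conditions both have threshold $\kappa=4\alpha^2H(1+O(\alpha M))$.

*(c)* Rescale the rewards so that $m=M=1/2$. Let $\beta=1/(4(1-\alpha))$ and $g=1-1/(2\alpha)$. For $5/6\le\alpha<1$,

$$b\le1/3,\qquad\kappa\ge4/5,\qquad\sqrt{\kappa(1+\kappa)}\,b=g\ge2/5.$$

At $\tau=0$ we have $\rho(1/2)=1-g$ and $\rho(-1/2)=g$. A small decrease in $\beta$ preserves the first value and lowers the second, which violates $(\star)$. It remains to show that $(\star)$ holds at $\beta$.

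Suppose it fails with $c_1<c_2$. Formula (3) expresses $\rho$ as the norm of a vector with three coordinates. The first is constant, the second is $1$-Lipschitz in $c$ by (4), and the third is nonnegative and nondecreasing. So $c+\rho(c)$ is nondecreasing, and we may take $c_1=-1/2$. Write $\rho_i=\rho(c_i)$ and $d=c_2-c_1$. Then $d>\rho_1+\rho_2\ge2g\ge4/5$.

Let $\bar\rho_i$ be $\rho_i$ with the middle term of (3) deleted. Then $\bar\rho_1\ge g$. By Cauchy–Schwarz,

$$\bar\rho_2\ge\kappa b+(c_2+b-S)=1-g+c_2-S.$$

Since $S\le1/2+\tau^2/4$, we get $\bar\rho_1+\bar\rho_2\ge d-\tau^2/4$. Another application of Cauchy–Schwarz gives

$$\sum_i(\rho_i-\bar\rho_i)\ge\sum_i\frac{\kappa\tau^2(c_i-z)^2}{2\rho_i}\ge\frac{\kappa\tau^2d^2}{2(\rho_1+\rho_2)}\ge\frac{\kappa\tau^2d}2\ge\frac{\tau^2}4.$$

Thus $\rho_1+\rho_2\ge d$, a contradiction. □

## 6 A Lower Bound for Prod and Exponential Weights

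One might hope to reach the frontier by analyzing Prod more carefully, or by feeding transformed rewards to exponential weights. The next theorem shows that for small $\alpha M$, neither approach gives even the right order of $\beta-\alpha$.

Let $\phi$ be twice continuously differentiable on $[-M,M]$ with $\phi'>0$. Let $A_\phi$ play $w^k_t\propto\exp\big(\eta_T\sum_{s<t}\phi(x^k_s)\big)$, where $T\eta_T\to\infty$. The algorithm $\mathbf{prod}(\eta)$, for $0<\eta<1/M$, is the case $\phi(x)=\ln(1+\eta x)$ and $\eta_T=1$.

**Theorem 4.** *Let $m=M$.*

*(a) If $A_\phi$ has vanishing regret for $(\alpha,\beta)$, then $\beta\ge\alpha+\frac43M\alpha^2$.*

*(b) For fixed $0<\eta<1/M$, $\mathbf{prod}(\eta)$ has vanishing regret if and only if $\alpha\le\frac\eta{2(1+\eta M)}$ and $\beta\ge\frac\eta{2(1-\eta M)}$. Hence some such $\eta$ works if and only if $1/\alpha-1/\beta\ge4M$.*

**Proof:** Let expert 1 have periodic rewards with a nonconstant empirical distribution $X$, and put $C=\phi^{-1}(E\phi(X))$. Give all other experts a constant reward $y$. In all but $o(T)$ steps, the weight on expert 1 is $1-o(1)$ if $y<C$, and $o(1)$ if $y>C$. In each case, compare the algorithm with the expert it abandons, and let $y\to C$. Vanishing regret then requires

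$$EX-\beta\,Var(X)\le C\le EX-\alpha\,Var(X).\tag{7}$$

Taking $X=z\pm h$ with equal probabilities and letting $h\to0$ gives $2\alpha\le-\phi''(z)/\phi'(z)\le2\beta$ for $|z|<M$. This proves necessity in (b). It also gives $\phi'(M-s)\ge e^{2\alpha s}\phi'(M)$ for $0\le s\le 2M$.

Next let $X=-M$ with rational probability $p$, and $X=M$ otherwise. As $p\to0$, the first inequality of (7) yields

$$2M+4\beta M^2\ge\frac{\phi(M)-\phi(-M)}{\phi'(M)}\ge\int_0^{2M}e^{2\alpha s}\,ds\ge2M+4\alpha M^2+\frac{16}3\alpha^2M^3.$$

This proves (a).

For sufficiency in (b), let $G_A$ and $G_k$ be the geometric means of $1+\eta x^A_t$ and $1+\eta x^k_t$. Telescoping Prod's total weight gives $G_A^T=\frac1K\sum_kG_k^T$. Therefore $G_A\ge K^{-1/T}G_k\ge G_k-2\ln K/T$.

The Cartwright–Field inequality [3] states that for numbers in $[p,q]\subset(0,\infty)$ with variance $V$, the arithmetic mean exceeds the geometric mean by at least $V/(2q)$ and at most $V/(2p)$. Applying it to both geometric means gives

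$$\bar R(A)-\frac{\eta\,Var(A)}{2(1+\eta M)}\ge\bar R(k)-\frac{\eta\,Var(k)}{2(1-\eta M)}-\frac{2\ln K}{\eta T}.\qquad\square$$

## 7 An Explicit Algorithm

Lemma 4 obtains its portfolio from the minimax theorem. We finish by replacing it with a formula in the region given by Theorem 3(a). The formula tilts $\pi$ toward the experts with higher centers. With $\bar a=E_\pi[a]$, it is

$$w^k=\pi^k\big(1+\theta(a^k-\bar a)\big),\qquad\theta=\min\Big\{2\alpha,\frac1{m+\bar a}\Big\},\tag{8}$$

where $1/0=\infty$. These weights are nonnegative and sum to one.

**Theorem 5.** *(a) If $1/\alpha-1/\beta\ge4\alpha m^2$, then (8) satisfies (6). When this inequality is strict, regret $O(\ln K/T)$ is therefore attainable for all $T$ simultaneously with $O(K)$ operations per step.*

*(b) If $\alpha M\le1/4$ and $\beta=\alpha+9m^2\alpha^3$, the algorithm of Section 4 with rule (8) and $\eta=\alpha/40$ has regret at most $40\ln(2K)/(\alpha T)$ for all $T$.*

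Part (b) attains the optimal order of $\beta-\alpha$ with an additive term of the same order as the one in (1).

**Proof:** Below, expectations are over $k\sim\pi$ unless marked otherwise. Let $v=Var(a)$, $y=w\cdot x$ and $Q=E[u_\alpha(y,a)-u_\beta(x,a)]$. Note that $v\le m^2-\bar a^2$.

*(a)* We must show $Q\ge0$. Lowering $\beta$ only lowers $Q$, so assume $\alpha/\beta=1-4\alpha^2m^2$. Define

$$e^k=x^k-a^k-b,\qquad s=w\cdot e,\qquad j=2\alpha m^2-\theta v,\qquad B=(1-4\alpha^2m^2)(1+\theta^2v).$$

Then $0<B<1$ and $y-\bar a-1/(2\alpha)=s-j$. By Cauchy–Schwarz, $s^2\le(1+\theta^2v)E[e^2]$. Completing squares gives

$$\frac Q\alpha=m^2-v-(s-j)^2+\frac\beta\alpha E[e^2]\ge m^2-v-(s-j)^2+\frac{s^2}B\ge m^2-v-\frac{j^2}{1-B}.$$

Direct expansion shows that

$$(m^2-v)(1-B)-j^2=m^2v\big[4\alpha^2\theta^2(m^2-v)-(2\alpha-\theta)^2\big].$$

The bracket is nonnegative if $\theta=2\alpha$. Otherwise $1/\theta=m+\bar a$. Since $m<1/(2\alpha)$, we then have $0<1/\theta-1/(2\alpha)<\bar a\le\sqrt{m^2-v}$, and the bracket is again nonnegative. This proves (6).

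For the regret bound, apply rule (8) to $(\alpha+\delta,\beta-\delta)$ with a small fixed $\delta$, and use Lemmas 5 and 6.

*(b)* Here $\theta=2\alpha$. Put $\xi=x-a$, $\sigma^2=Var(x)$ and $d=y-E[x]=2\alpha\,Cov(a,x)$. Then $|d|\le2\alpha m\sigma\le\sigma/2$, and so $|2d\,E[\xi]|\le\sigma^2/2+8\alpha^2m^2E[\xi^2]$. Expanding $Q$ gives

$$\frac Q\alpha=\sigma^2-2d\,E[\xi]-d^2+9\alpha^2m^2E[\xi^2]\ge\frac{\sigma^2}4+\alpha^2m^2E[\xi^2].$$

The update term can be written as

$$r=(x-y)\big(1-\alpha(x+y-2c)\big)-(\beta-\alpha)\,\xi\,(x+a-2c).$$

Thus $|r|\le2|x-y|+\frac94\alpha m|\xi|$, which implies $\eta|r|\le1$. Since $E[(x-y)^2]=\sigma^2+d^2\le\frac54\sigma^2$, it also implies

$$E_q[r^2]\le10\sigma^2+11\alpha^2m^2E[\xi^2]\le40Q/\alpha.$$

Lemma 5 with $\omega=1$ completes the proof. □
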